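\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pt}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\law}{\mathcal{L}}
\newcommand{\ed}{\,\mathrm{d}}
\newcommand{\emu}{\varepsilon_\mu}
\newcommand{\enu}{\varepsilon_\nu}

\title[Stability of forward projections in stochastic orders]{Sharp stability of forward Wasserstein projections beyond the convex order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove H\"older estimates for the forward $W_2$-projection in every stochastic order generated by bounded random steps, including the usual multivariate, increasing convex and subharmonic orders. For bounded densities the exponents in the two measures are $(1/4,1/3)$ in general and $(1/2,1/3)$ when the test functions are subharmonic. Both pairs are optimal.
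\end{abstract}

\maketitle

\section{Introduction}

A class $\A$ of test functions on $\R^d$ defines a stochastic order on the set $\Pt$ of probability measures with finite second moment: one writes $\mu\preceq\rho$, and says that $\rho$ dominates $\mu$, when
\[
\int f\ed\mu\le\int f\ed\rho\qquad\text{for all }f\in\A .
\]
A \emph{forward projection} for the pair $(\mu,\nu)$ is a minimizer $\rho\in\Pt$ in
\begin{equation}\label{eq:problem}
V(\mu,\nu)\coloneqq\min_{\mu\preceq\rho}W_2^2(\rho,\nu),
\end{equation}
where $W_p$ denotes the $p$-Wasserstein distance. This problem was introduced for convex test functions by Alfonsi, Corbetta and Jourdain \cite{ACJ}. Kim and Ruan \cite{KR} developed duality and uniqueness for general classes, with the subharmonic order as their second main example.

The stability results that we know of concern the convex order. On the line the projection is Lipschitz \cite{JMP}, and in any dimension it is continuous as long as $\nu$ stays absolutely continuous \cite{AJ}. Kim, Kim and Natale \cite[Proposition 5]{KKN} obtained a H\"older estimate with exponent $1/6$ in $\mu$ and $1/12$ in $\nu$. They assume that $\nu$ has a density bounded above and below on a compact convex support, and that its perturbation is absolutely continuous. Their proof goes through the backward projection and the metric extrapolation, a link which is specific to convex functions. We show that better estimates hold, under weaker assumptions on $\nu$, for a large family of orders.

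\subsection{Step orders}
Let $B_r$ be the closed ball of radius $r$ centered at $0$. Let $\Gamma$ be any set of probability measures supported in a common ball $B_b$; we call them \emph{steps}, and always include $\delta_0$ among them. The \emph{step order} generated by $\Gamma$ has as its class $\A$ all Lipschitz functions such that
\[
f(x)\le\int f(x+z)\ed\kappa(z)\qquad\text{for all }x\in\R^d,\ \kappa\in\Gamma .
\]
We do not require antisymmetry. The main examples, with $z$ ranging in $B_1$, are:
\begin{itemize}
\item[(a)] the usual stochastic order (first-order dominance), with steps $\delta_z$, $z\in\R^d_+$;
\item[(b)] the convex order, with steps $(\delta_z+\delta_{-z})/2$;
\item[(c)] the increasing convex order, with the steps of (a) and (b) together;
\item[(d)] the subharmonic order on $\R^d$, generated by uniform measures on centered spheres, and the plurisubharmonic order on $\mathbb{C}^n$, generated by uniform measures on the circles $\{e^{i\theta}z\}$;
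\item[(e)] the separately convex and rank-one convex orders, obtained from (b) by restricting $z$ to the coordinate axes or to rank-one matrices.
\end{itemize}
A step order is \emph{centered} if all steps have mean zero, as in (b), (d) and (e). It is \emph{diffusive} if every $f\in\A$ is subharmonic, as in (b)--(e).

\subsection{Main results}
Throughout, $\rho$ and $\tilde\rho$ are forward projections for $(\mu,\nu)$ and $(\tilde\mu,\tilde\nu)$, and
\[
\emu\coloneqq W_2(\mu,\tilde\mu),\qquad \enu\coloneqq W_2(\nu,\tilde\nu).
\]
Let $\nu$ have a bounded density and compact support, and let $\tilde\mu,\tilde\nu\in\Pt$ be arbitrary with $\emu,\enu\le1$. Our main result (Theorem \ref{th:main}) states that, if $\rho$ has bounded support,
\begin{align}
W_2(\rho,\tilde\rho)&\le C\big(\emu^{1/4}+\enu^{1/3}\big)&&\text{for every step order,}\label{eq:intro1}\\
W_2(\rho,\tilde\rho)&\le C\big(\emu^{1/2}+\enu^{1/3}\big)&&\text{for every diffusive step order,}\label{eq:intro2}
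\end{align}
with constants that do not depend on the order. For unbounded $\rho$ there is an explicit tail term. In the cases (a), (b) and (c), $\rho$ has bounded support whenever $\mu$ does. For all centered orders, and so in the cases (d) and (e), the estimates hold up to one logarithmic factor whenever $\mu$ has an exponential moment. The theorem also covers singular measures $\nu$, under a condition which is necessary for H\"older stability uniformly over step orders (Proposition \ref{prop:necessary}).

Both exponents in \eqref{eq:intro1} are optimal for the usual stochastic order. Both exponents in \eqref{eq:intro2} are optimal for the convex and increasing convex orders, and $1/3$ is optimal for the subharmonic order in the plane (Theorem \ref{th:sharp}). Finally, if $\mu$ has only a second moment, which is the setting of \cite{KKN}, we obtain a $W_1$ estimate for every step order, and the exponents $(2/5,1/5)$ in $W_2$ for the convex order (Proposition \ref{prop:moments}).

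The proof has two parts. We first turn $\tilde\rho$ into an almost optimal competitor for $(\mu,\nu)$. The key point is that $V(\cdot,\nu)$ is semiconvex for diffusive orders (Lemma \ref{lem:semiconvex}), so that the excess cost is quadratic in $\emu$. We then show that almost optimal competitors are close to $\rho$. This second part adapts the coercivity estimates for classical optimal transport of M\'erigot \cite{Merigot} and Ford \cite{Ford}, which build on Carlier, Delalande and M\'erigot \cite{CDM}; see also \cite{CPP}. The ball condition in Lemma \ref{lem:frostman} is the one used by Ford, and the exponents $\alpha/(2+2\alpha)$ and $\alpha/(2+\alpha)$ of Theorem \ref{th:main} appear in his estimates for plans with prescribed marginals. To our knowledge, no quantitative stability result for \eqref{eq:problem} was available in dimension $d\ge2$ for the orders (a), (c), (d) or (e).

\section{Step orders and random walks}

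In this section we represent a step order by random walks, and deduce bounds on the tails of the projection. We write $\law(X)$ for the law of a random vector and $\|X\|=(\E|X|^2)^{1/2}$. Couplings with a common marginal are glued without further comment.

The set of measures dominating $\mu$ is convex, closed for $W_1$, and contains $\mu$. A minimizing sequence in \eqref{eq:problem} has bounded second moments and is therefore precompact for $W_1$. Hence forward projections exist.

A \emph{walk} is a finite sequence $X_0,\dots,X_n$, adapted to a filtration $(\mathcal F_j)$, such that the law of $X_{j+1}-X_j$ given $\mathcal F_j$ belongs to $\Gamma$ almost surely. Clearly $\law(X_0)\preceq\law(X_n)$. The following converse is a version of Strassen's theorem \cite{Strassen}, which we prove by the classical value iteration.

\begin{lemma}\label{lem:walk}
Let $\mu\preceq\rho$ in $\Pt$. There are walks with $X_0\sim\mu$ whose final laws converge to $\rho$ in $W_1$. Moreover, there are $M\sim\mu$ and $X\sim\rho$ such that the conditional law of $X-M$ given $M$ dominates $\delta_0$ almost surely.
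\end{lemma}

\begin{proof}
The set $\mathcal W$ of final laws of walks started from $\mu$ is convex: toss a coin at time $0$, and pad the shorter walk with steps $\delta_0$. If $\rho$ is not in its $W_1$-closure, the Hahn--Banach theorem for the Kantorovich--Rubinstein norm gives a Lipschitz function $g$ with $\int g\ed\rho<I\coloneqq\inf_{\rho'\in\mathcal W}\int g\ed\rho'$. Define
\[
g_0=g,\qquad g_{n+1}(x)=\inf_{\kappa\in\Gamma}\int g_n(x+z)\ed\kappa(z).
\]
The sequence $(g_n)$ is nonincreasing, and all the functions involved are $\mathrm{Lip}(g)$-Lipschitz. Almost minimizing steps can thus be chosen piecewise constant in $x$, and following these choices shows that $I\le\int g_n\ed\mu$ for all $n$. So $g_n$ decreases to a finite Lipschitz function $\hat g\le g$, which belongs to $\A$ by monotone convergence. This gives the contradiction $I\le\int\hat g\ed\mu\le\int\hat g\ed\rho\le\int g\ed\rho$.

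Let $(M,X)$ be a limit in law of the pairs $(X_0,X_n)$ of approximating walks. For $f\in\A$ and bounded continuous $\chi\ge0$ we have $\E[\chi(X_0)(f(X_n-X_0)-f(0))]\ge0$. This passes to the limit by uniform integrability, so $\E[f(X-M)\mid M]\ge f(0)$ a.s. We conclude by letting $f$ range over a countable set which is dense, for locally uniform convergence, among the $1$-Lipschitz elements of $\A$.
\end{proof}

An \emph{optimal triple} for $(\mu,\nu)$ is a triple $(M,X,Y)$ in which $\law(X)$ is a forward projection, $(M,X)$ is as in Lemma \ref{lem:walk}, $Y\sim\nu$ and $\|X-Y\|^2=V(\mu,\nu)$. Every forward projection $\rho$ comes from such a triple. We measure its tails by
\[
\Theta(L)\coloneqq\Big(\int_{|x|>L}|x|^2\ed\rho(x)\Big)^{1/2}.
\]

\begin{lemma}\label{lem:tails}
Let $\nu$ be supported in $B_R$.
\begin{enumerate}
\item For the orders {\rm(a)}, {\rm(b)} and {\rm(c)}, if $\mu$ is supported in $B_R$ then $\rho$ is supported in $B_{3R}$.
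\item For a centered order, if $\int e^{c|x|}\ed\mu\le K$ with $c>0$, then $\Theta(L)\le Ce^{-L/C}$ for all $L>0$, with $C=C(R,b,c,K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take an optimal triple and set $P(m)=m-\E[Y\mid M=m]$. In the three cases we have respectively
\[
X-Y\ge M-Y,\qquad \E[X-Y\mid M]=P(M),\qquad \E[X-Y\mid M]\ge P(M),
\]
coordinatewise. With $(M,Y)$ fixed, the unique minimizer of $\|X-Y\|$ under each constraint is
\begin{equation}\label{eq:explicit}
X=Y+(M-Y)_+,\qquad X=Y+P(M),\qquad X=Y+P(M)_+ .
\end{equation}
The laws of these vectors dominate $\mu$ in the respective orders, so \eqref{eq:explicit} holds by optimality. In each case $|X|\le3R$.

(2) Fix $r>0$. Stop the walks of Lemma \ref{lem:walk} when they first enter $\{|x|\ge r\}$, or at their final time if they never do. Let $(M,Z,X)$ be a limit in law of their initial, stopped and final positions. The walks are martingales and these positions are uniformly integrable, so
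\[
\mu\preceq\law(Z),\qquad \E[X\mid Z]=Z,\qquad |Z|\le\max(|M|,r+b),\qquad X=Z\ \text{ on }\{|Z|<r\}.
\]
Couple $Y\sim\nu$ optimally with $X$, and let $p=\PP(|Z|\ge r)$. Expanding $\|X-Y\|^2\le\|Z-Y\|^2$ gives
\[
\|X-Z\|^2\le2\,\E[Y\cdot(X-Z)]\le2R\sqrt p\,\|X-Z\| .
\]
Set $F(s)=\|(|X|-s)_+\|$ and $F_\mu(s)=\|(|M|-s)_+\|$. By Jensen's inequality $F(r-4R)\ge\|(|Z|-r+4R)_+\|\ge4R\sqrt p$. Therefore
\[
F(r+b)\le\|X-Z\|+F_\mu(r+b)\le\tfrac12F(r-4R)+F_\mu(r+b).
\]
Since $F_\mu$ decays exponentially and $F(0)\le W_2(\mu,\nu)+R$, iteration shows that $F$ decays exponentially. Finally $\Theta(L)\le2F(L/2)$.
\end{proof}

\section{Semiconvexity of the projection cost}

In this section we use $\tilde\rho$ to build a competitor for $(\mu,\nu)$, and we bound its excess cost. No regularity of the measures is needed here.

Since $\A$ is invariant under translations, $\law(Z)\preceq\law(Z+\xi)$ whenever the conditional law of $\xi$ given $Z$ dominates $\delta_0$. In particular, let $(M,X,Y)$ be an optimal triple, and let $H$ be square integrable and conditionally independent of $(X,Y)$ given $M$. Then
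\begin{equation}\label{eq:shift}
\law(M\pm H)\preceq\law(X\pm H).
\end{equation}
The joint law of $(M,H)$ can be prescribed freely, so $\sqrt{V(\cdot,\nu)}$ is $1$-Lipschitz for $W_2$. For the convex order this transfer of increments goes back to \cite{ACJ}. For diffusive orders there is also a second-order bound.

\begin{lemma}\label{lem:semiconvex}
Let the order be diffusive. Let $M,H$ be square integrable, $\mu=\law(M)$ and $\mu_\pm=\law(M\pm H)$. For every $\nu\in\Pt$,
\[
2V(\mu,\nu)\le V(\mu_+,\nu)+V(\mu_-,\nu)+(\pi d-2)\|H\|^2 .
\]
\end{lemma}

\begin{proof}
The jump from $M$ to $M\pm H$ need not be allowed by the order, so we imitate it by a Gaussian one. Let $G$ be a standard Gaussian vector independent of $(M,H)$. Let $e=H/|H|$, with $e=e_1$ if $H=0$, and set
\[
N=\sqrt{\pi/2}\,|H|\,G,\qquad s=\mathrm{sign}(G\cdot e).
\]
Then $s$ is a fair sign independent of $(M,H)$, and
\begin{equation}\label{eq:gauss}
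\E[N\mid M,H,s]=sH,\qquad \|N-sH\|^2=(\pi d/2-1)\|H\|^2 .
\end{equation}
Let $(M_\pm,X_\pm,Y_\pm)$ be optimal triples for $(\mu_\pm,\nu)$. Given $(M,H,G)$, draw $(\xi,Y)$ from the conditional law of $(X_s-M_s,Y_s)$ given that $M_s$ takes the value $M+sH$. Conditionally on $s=\pm$, the pair $(M+sH+\xi,Y)$ has the law of $(X_\pm,Y_\pm)$. Hence $Y\sim\nu$ and
\[
2\|M+sH+\xi-Y\|^2=V(\mu_+,\nu)+V(\mu_-,\nu).
\]
The test functions are subharmonic, so centered isotropic Gaussians dominate $\delta_0$, and $\mu\preceq\law(M+N)\preceq\law(M+N+\xi)$. The conditional mean of $M+sH+\xi-Y$ given $(M,H,G)$ depends only on $(M,H,s)$. By \eqref{eq:gauss}, this vector is orthogonal to $N-sH$ in $L^2$. Thus
\[
V(\mu,\nu)\le\|M+N+\xi-Y\|^2=\|M+sH+\xi-Y\|^2+\|N-sH\|^2 . \qedhere
\]
\end{proof}

\begin{proposition}\label{prop:competitor}
Set $\sigma=\pi d\,\emu^2$ if the order is diffusive, and $\sigma=4\emu(W_2(\mu,\nu)+\emu+\enu)$ otherwise. There are random vectors $X,X',Y$ such that $(X,Y)$ is an optimal coupling of $\rho$ and $\nu$,
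\[
\mu\preceq\law(X'),\qquad W_2(\law(X'),\tilde\rho)\le\emu,
\]
and the excess $S\coloneqq\|X'-Y\|^2-V(\mu,\nu)$ satisfies
\begin{equation}\label{eq:excess}
0\le S\le\sigma+2\enu\|X'-X\| .
\end{equation}
\end{proposition}

\begin{proof}
Let $(\tilde M,\tilde X,\tilde Y)$ be an optimal triple for $(\tilde\mu,\tilde\nu)$ with $\tilde X\sim\tilde\rho$. Choose $H$ as in \eqref{eq:shift} with $\tilde M+H\sim\mu$ and $\|H\|=\emu$, and set $X'=\tilde X+H$. Then $\mu\preceq\law(X')$. We claim that
\begin{equation}\label{eq:claim}
\|X'-\tilde Y\|^2\le V(\mu,\tilde\nu)+\sigma .
\end{equation}
For any order, $\|X'-\tilde Y\|\le\sqrt{V(\tilde\mu,\tilde\nu)}+\emu\le\sqrt{V(\mu,\tilde\nu)}+2\emu$ and $\sqrt{V(\mu,\tilde\nu)}\le W_2(\mu,\nu)+\enu$. This proves the claim in the non-diffusive case. In the diffusive case let $\mu_-=\law(\tilde M-H)$. The parallelogram identity and Lemma \ref{lem:semiconvex} give
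\[
\|X'-\tilde Y\|^2+\|\tilde X-H-\tilde Y\|^2=2V(\tilde\mu,\tilde\nu)+2\emu^2\le V(\mu,\tilde\nu)+V(\mu_-,\tilde\nu)+\pi d\,\emu^2 .
\]
By \eqref{eq:shift} the second term on the left is at least $V(\mu_-,\tilde\nu)$, and \eqref{eq:claim} follows.

Now couple $Y\sim\nu$ optimally with $\tilde Y$, and $X\sim\rho$ optimally with $Y$. Since $V(\mu,\tilde\nu)\le\|X-\tilde Y\|^2$,
\[
S=\|X'-\tilde Y\|^2-\|X-\tilde Y\|^2+2\,\E[(X'-X)\cdot(\tilde Y-Y)]\le\sigma+2\enu\|X'-X\| . \qedhere
\]
\end{proof}

\section{Stability of the forward projection}

In this section we convert the bound \eqref{eq:excess} into a bound on $X'-X$.

\subsection{Almost optimal competitors}
Write $D_zu(y)=u(y+z)+u(y-z)-2u(y)$, and define
\[
\omega_\nu(t)\coloneqq\sup\Big\{\frac1t\int D_zu\ed\nu\ :\ |z|=t,\ u:\R^d\to\R\text{ convex and $1$-Lipschitz}\Big\}\le2 .
\]
Our assumption on $\nu$ is that, for some $R\ge1$, $A>0$ and $\alpha\in(0,1]$,
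\begin{equation}\label{eq:H}
\nu(B_R)=1\qquad\text{and}\qquad\omega_\nu(t)\le At^\alpha\quad\text{for all }t>0. \tag{H}
\end{equation}
The next lemma is a variant of \cite[Theorem 2.2]{Ford}. It shows in particular that compactly supported bounded densities satisfy \eqref{eq:H} with $\alpha=1$.

\begin{lemma}\label{lem:frostman}
If $\nu(B_R)=1$ and $\nu(B(y,r))\le Kr^{d-1+\alpha}$ for all balls, then \eqref{eq:H} holds with $A=A(d,R,K)$.
\end{lemma}

\begin{proof}
We may assume that $t\le1$ and that $u$ is smooth. Let $m_r(y)$ be the mean of $u-u(y)$ over $\partial B(y,r)$. The divergence theorem and Fubini's theorem give
\[
\int m_r\ed\nu=\int_0^r\frac1{|\partial B_s|}\int_{B_{R+s}}\Delta u(x)\,\nu(B(x,s))\ed x\ed s\le K(R+r)^{d-1}r^{1+\alpha},
\]
because $\Delta u\ge0$ and $\int_{B_{R+s}}\Delta u\le|\partial B_{R+s}|$. Let $w\ge0$ be the difference between $u$ and its tangent plane at $y$. By convexity, $w(y\pm z)$ is at most the mean of $w$ over $B(y\pm z,t)$. This is at most $2^d$ times its mean over $B(y,2t)$, and so at most $2^dm_{2t}(y)$. Hence $D_zu\le2^{d+1}m_{2t}$, and we integrate against $\nu$.
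\end{proof}

The following estimate makes quantitative the uniqueness argument of \cite{ACJ,KR}, which consists in mixing two competitors.

\begin{lemma}\label{lem:coercive}
Let $(X,Y)$ be an optimal coupling of $\rho$ and $\nu$. Let $X'$ be square integrable with $\mu\preceq\law(X')$, and let $S=\|X'-Y\|^2-V(\mu,\nu)$. For all $L,t>0$,
\[
\E\big[|X'-X|\,;\,X,X'\in B_L\big]\le d\Big(\frac St+L\,\omega_\nu(t)\Big).
\]
\end{lemma}

\begin{proof}
The measure $\bar\rho=(\law(X)+\law(X'))/2$ dominates $\mu$. By Kantorovich duality \cite[Theorems 1.3 and 2.9]{Villani}, there are conjugate convex functions $u\in L^1(\nu)$ and $u^*\in L^1(\bar\rho)$ such that $\int u\ed\nu+\int u^*\ed\bar\rho$ is the maximum of $\int x\cdot y$ over the couplings of $\bar\rho$ and $\nu$. The gaps
\[
J=u(Y)+u^*(X)-X\cdot Y,\qquad J'=u(Y)+u^*(X')-X'\cdot Y
\]
are nonnegative, and
\[
\E[J+J']=\tfrac12\|X-Y\|^2+\tfrac12\|X'-Y\|^2-W_2^2(\bar\rho,\nu)\le S/2 .
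\]
We may assume that the event $\{X,X'\in B_L\}$ has positive probability. Then $u_L(y)=\sup_{x\in B_L}(x\cdot y-u^*(x))$ is finite, convex and $L$-Lipschitz, and $u_L\le u$. On this event, for every $z$,
\[
u_L(Y+z)\ge u_L(Y)+X\cdot z-J,\qquad u_L(Y-z)\ge u_L(Y)-X'\cdot z-J' .
\]
Adding these inequalities and taking $z=\pm te_i$, we obtain
\begin{equation}\label{eq:pointwise}
|X'-X|\le\frac1t\sum_{i=1}^d\big(D_{te_i}u_L(Y)+J+J'\big).
\end{equation}
The right-hand side is nonnegative on the whole probability space, and its expectation gives the result.
\end{proof}

\subsection{The stability estimate}

\begin{theorem}\label{th:main}
Consider any step order, let $\nu$ satisfy \eqref{eq:H}, and let $\mu\in\Pt$. Then the forward projection $\rho$ for $(\mu,\nu)$ is unique. Let $\tilde\mu,\tilde\nu\in\Pt$ with $\emu,\enu\le1$, let $\tilde\rho$ be any forward projection for $(\tilde\mu,\tilde\nu)$, and set
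\[
\eta\coloneqq
\begin{cases}
\emu^{\alpha/(1+\alpha)}+\enu^{\alpha/(2+\alpha)}&\text{if the order is diffusive,}\\[2pt]
\emu^{\alpha/(2+2\alpha)}+\enu^{\alpha/(2+\alpha)}&\text{otherwise.}
\end{cases}
\]
Then
\begin{equation}\label{eq:main}
W_2(\rho,\tilde\rho)\le C\big(L\eta+\Theta(L)\big)\qquad\text{for all }L\ge R,
\end{equation}
where $C$ depends only on $d$, on $A$ and, in the non-diffusive case, on an upper bound for $W_2(\mu,\nu)$. In particular:
\begin{enumerate}
\item For the usual stochastic, convex and increasing convex orders, if $\mu$ is supported in $B_R$, then $W_2(\rho,\tilde\rho)\le C(d,A,R)\,\eta$.
\item For every centered order, if $\int e^{c|x|}\ed\mu\le K$ with $c>0$, then
\[
W_2(\rho,\tilde\rho)\le C(d,A,R,b,c,K)\,\eta\log(2+1/\eta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For uniqueness, couple two projections optimally with the same $Y$. Apply Lemma \ref{lem:coercive} with $S=0$, and let $t\to0$ and then $L\to\infty$. We may now assume that $\eta>0$.

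Take $X,X',Y$ from Proposition \ref{prop:competitor} and set $Z=X'-X$, so that
\[
\|Z\|^2=S-2\,\E[(X-Y)\cdot Z].
\]
If $|X|>L$, then $2|X-Y||Z|\le4|X||Z|\le8|X|^2+|Z|^2/2$. If $|X|\le L$, then $2|X-Y||Z|\le4L|Z|$. The latter is at most $|Z|^2/2$ unless $|Z|<8L$, in which case $X,X'\in B_{9L}$. Lemma \ref{lem:coercive} therefore gives, for all $t>0$,
\[
\tfrac12\|Z\|^2\le S+8\,\Theta(L)^2+4dL\Big(\frac St+9LAt^\alpha\Big).
\]
Choose $t=\sigma^{1/(1+\alpha)}+\enu^{2/(2+\alpha)}$, and note that $t\le C\le CL$. By \eqref{eq:excess},
\[
\|Z\|^2\le C\Big(\frac{L\sigma}t+\frac{L\enu}t\|Z\|+L^2t^\alpha+\Theta(L)^2\Big).
\]
We absorb the second term by Young's inequality. Since $\sigma\le t^{1+\alpha}$ and $\enu^2\le t^{2+\alpha}$, this yields $\|Z\|^2\le C(L^2t^\alpha+\Theta(L)^2)$. Now \eqref{eq:main} follows from $t^{\alpha/2}\le C\eta$, $\emu\le\eta$ and $W_2(\rho,\tilde\rho)\le\|Z\|+\emu$.

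Points (1) and (2) follow from Lemma \ref{lem:tails}, with $L=3R$ and $L=R+C\log(2+1/\eta)$ respectively.
\end{proof}

\begin{remark}
The backward projection, which minimizes $W_2(\mu,\cdot)$ among measures dominated by $\nu$, is $1/2$-H\"older in $\nu$ for the convex order \cite{AJ,KKN}. This does not extend to step orders. Consider the subharmonic order with $d\ge2$, and let $\Phi$ be $\log|x|$ if $d=2$ and $-|x|^{2-d}$ otherwise. Testing with $\max(\Phi(\cdot-y)/n,-1)$ and letting $n\to\infty$ shows that a finitely supported $\tilde\nu$ dominates only itself. So the backward projection of $\delta_0$ is $\delta_0$ when $\nu$ is uniform on $B_1$, but it is $\tilde\nu$ for every finitely supported approximation $\tilde\nu$ of $\nu$.
\end{remark}

\subsection{Measures with only a second moment}
The next result needs no information on tails. For simplicity we state it for $\alpha=1$.

\begin{proposition}\label{prop:moments}
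Let $\nu$ satisfy \eqref{eq:H} with $\alpha=1$, and let $\mu,\tilde\mu,\tilde\nu\in\Pt$ with $\emu,\enu\le1$. For every step order,
\[
W_1(\rho,\tilde\rho)\le C\big(\emu^{1/3}+\enu^{1/3}\big),
\]
and $\emu^{1/3}$ can be replaced by $\emu^{2/3}$ if the order is diffusive. For the convex order,
\[
W_2(\rho,\tilde\rho)\le C\big(\emu^{2/5}+\enu^{1/5}\big).
\]
Here $C$ depends only on $d$, $A$, $R$ and a bound on the second moment of $\mu$.
\end{proposition}

\begin{proof}
Take $X,X',Y$ from Proposition \ref{prop:competitor}. We have $\|X\|+\|X'\|\le C$, so $S\le Cs$ with $s=\sigma+\enu\le C$, and we may assume $s>0$. Lemma \ref{lem:coercive} with $t=\sqrt{s/L}$ and Markov's inequality give
\[
\E|X'-X|\le C\big(\sqrt{Ls}+L^{-1}\big),\qquad \E\min(1,|X'-X|)\le C\big(\sqrt{Ls}+L^{-2}\big).
\]
The choice $L=s^{-1/3}$ in the first bound proves the estimates in $W_1$. With $L=s^{-1/5}$ the second bound becomes $Cs^{2/5}$.

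For the convex order, take $M,M'\sim\mu$ with $\E[X\mid M]=M$ and $\E[X'\mid M']=M'$. Set $P(m)=m-\E[Y\mid M=m]$ and $P'(m)=m-\E[Y\mid M'=m]$. The functions obtained in this way from couplings of $\mu$ and $\nu$ form a convex subset of $L^2(\mu)$, and each of them gives a competitor as in \eqref{eq:explicit}. Since $X=Y+P(M)$, the function $P$ has minimal norm in this set, so $\int P\cdot(P'-P)\ed\mu\ge0$. The vectors $Q=P(M)$ and $Q'=P(M')$ have the same law, and
\[
\|X'-Y-Q'\|^2=S-2\int P\cdot(P'-P)\ed\mu\le S .
\]
Hence $\E\min(1,|Q-Q'|)\le Cs^{2/5}$.

By averaging over translations, we find a grid of unit cubes for which the event $\mathcal E$ that $Q$ and $Q'$ lie in different cubes has probability at most $Cs^{2/5}$. Every cube $T$ of the grid satisfies $\PP(\mathcal E,\,Q\in T)=\PP(\mathcal E,\,Q'\in T)$. On $\mathcal E$ we can thus recouple $Y+Q$ and $Y+Q'$ cube by cube, at distance at most $2R+\sqrt d$. Outside $\mathcal E$ we keep the given coupling, for which $|Q-Q'|^2\le d\min(1,|Q-Q'|)$. This shows that $W_2^2(\rho,\law(Y+Q'))\le Cs^{2/5}$. Since $W_2(\law(Y+Q'),\tilde\rho)\le\sqrt S+\emu$ and $s=\pi d\,\emu^2+\enu$, the proof is complete.
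\end{proof}

\section{Optimality of the estimates}

In this section we show that the exponents in \eqref{eq:intro1} and \eqref{eq:intro2} cannot be raised, and that \eqref{eq:H} cannot be weakened. We use two elementary facts.

First, let $v$ be a finite convex function of at most quadratic growth, and let $\psi=|\cdot|^2/2-v$. Suppose that
\begin{equation}\label{eq:certificate}
Y\in\partial v(X)\ \text{ a.s.},\qquad\text{and}\qquad\law(X)\ \text{ minimizes }\int\psi\ed\rho'\ \text{ over }\ \mu\preceq\rho' .
\end{equation}
Then $\law(X)$ is a forward projection for $(\mu,\law(Y))$. Indeed, the first condition says that $|x-Y|^2/2-\psi(x)$ is minimal at $x=X$.

Second, if a Lipschitz function $f$ vanishes outside a set $T$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lower}
\Big|\int f\ed(\tilde\rho-\rho)\Big|\le\mathrm{Lip}(f)\,\big(\rho(T)+\tilde\rho(T)\big)^{1/2}\,W_2(\rho,\tilde\rho).
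\end{equation}

\subsection{Optimality of the exponents}
We say that the exponent $\beta$ is \emph{attained in $\mu$} if there are $c>0$ and a sequence of data with $\enu=0$, $0<\emu\to0$ and $W_2(\rho,\tilde\rho)\ge c\,\emu^\beta$, where the measures $\nu$ have densities at most $1$ and lie in a fixed ball. We define \emph{attained in $\nu$} by exchanging $\emu$ and $\enu$.

\begin{theorem}\label{th:sharp}
Let $d\ge2$.
\begin{enumerate}
\item For the usual stochastic order, $1/4$ is attained in $\mu$ and $1/3$ in $\nu$, by measures supported in a fixed ball.
\item For the convex and increasing convex orders, $1/2$ is attained in $\mu$ and $1/3$ in $\nu$, by measures supported in a fixed ball.
\item For the subharmonic order and $d=2$, the exponent $1/3$ is attained in $\nu$, with $\int e^{|x|}\ed\mu$ uniformly bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
We work with $d=2$. In (1) and (2), higher dimensions follow by taking the product of all measures with the uniform measure on $[0,1]^{d-2}$. Indeed, such products preserve the order, and so does taking the first two coordinates.

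\smallskip
(1) Rotate the coordinates so that the positive quadrant becomes $\mathcal C=\{x_2\ge|x_1|\}$. Let $\Omega=[0,1]\times[-1,1]$, and let $\lambda$ be uniform on $[0,1]\times[7,8]$. We take $\nu=(\nu'+\lambda)/2$ with $\nu'$ supported in $\Omega$, and $\mu$ supported in $[-1/4,7/4]\times[3,5]$. Then mass of $\mu$ can be moved to any point of the support of $\lambda$ along $\mathcal C$. By Lemma \ref{lem:walk}, any competitor $X'$ satisfies $X'-M\in\mathcal C$ for some $M\sim\mu$. Since $M-Y\in\mathcal C$ when $Y\in\Omega$,
\begin{equation}\label{eq:partial}
\|X'-Y\|^2\ge\E\big[|M-Y|^2\,;\,Y\in\Omega\big].
\end{equation}

For the exponent $1/3$, let $\mu=(\delta_{(0,4)}+\delta_{(1,4)})/2$. By \eqref{eq:partial}, a projection is obtained by sending each point of $\Omega$ to the nearest atom and leaving $\lambda$ in place. Let $\nu'$ be uniform, and obtain $\tilde\nu$ by translating the part of $\nu'$ in $\{1/2-r<y_1<1/2\}$ by $re_1$. Then $\enu^2\le r^3/2$. A mass $r/2$ changes atom, so $W_2^2(\rho,\tilde\rho)\ge r/2$.

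For the exponent $1/4$, let $n\ge3$ be odd. Under $\nu'$ let the coordinates be independent, with $y_2$ uniform. Let the density of $y_1$ be $1/2$ on the first half and $3/2$ on the second half of each interval $[k/n,(k+1)/n]$. Thus
\begin{equation}\label{eq:cdf}
\nu'(y_1\le k/n+s)=k/n+s-|s|/2\qquad\text{for }0<k<n,\ |s|\le1/(2n).
\end{equation}
For $\theta\in\{0,1/(4n)\}$ set $z=(5-\sqrt{24})\,\theta$, so that $\theta^2+z^2=10\,\theta z$. Set also $\tau=3z/2$ and $h=\theta/(2n-2)$. Define
\[
p_k=\Big(\frac k{n-1}-\frac14,\ 4+(-1)^kh\Big)\quad(0\le k<n),\qquad p_n=p_0+2e_1=p_{n-1}+e_1,
\]
and $a_k=k/n+z$ for $0<k<n$, $a_n=1-z$. Let
\[
\mu_\theta=\frac1{2n}\sum_{k<n}\delta_{p_k}+\frac12\delta_{p_n},\qquad u(y)=p_0\cdot y+\sum_{k=1}^n\big((p_k-p_{k-1})\cdot(y-a_ke_1)\big)_+ .
\]
The $k$-th crease of $u$ is the line $y_1=k/n+z-(-1)^k\theta y_2$ for $k<n$, and $y_1=1-z$ for $k=n$. These lines do not meet in $\Omega$, where $\nabla u$ takes the values $p_0,\dots,p_n$ from left to right. For $\theta>0$, the mean of $|z\pm\theta y_2|$ is $(\theta^2+z^2)/(2\theta)=5z$. So by \eqref{eq:cdf} the $\nu'$-mass to the left of the $k$-th line is $k/n-\tau$. This formula also holds for $k=n$ and for $\theta=0$. Consequently
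\[
\rho_\theta\coloneqq\frac12(\nabla u)_\#\nu'+\frac12\lambda=\frac1{2n}\sum_{k<n}\delta_{p_k}+\frac\tau2(\delta_{p_n}-\delta_{p_0})+\frac12\lambda .
\]
This measure dominates $\mu_\theta$: it is obtained by moving the masses $\tau/2$ from $p_0$ and $(1-\tau)/2$ from $p_n$ onto $\lambda/2$.

To see that $\rho_\theta$ is the projection, let $\psi=|\cdot|^2/2-u^*$ and $q_k=(p_k\cdot e_1)^2/2-u^*(p_k)$. Both $p_{k-1}$ and $p_k$ belong to $\partial u(a_ke_1)$, so $u^*(p_k)-u^*(p_{k-1})=a_k(p_k-p_{k-1})\cdot e_1$. It follows that
\begin{gather*}
q_k-q_{k-1}=\frac1{n-1}\Big(\frac{k-1/2}{n-1}-\frac14-a_k\Big)<0\qquad(0<k<n),\\
q_n-q_0=\tfrac32-\big(\tfrac12+z\big)-(1-z)=0 .
\end{gather*}
Since $p_0$ and $p_n$ have the largest second coordinate, $\max_k\psi(p_k)=\psi(p_0)=\psi(p_n)$. Now \eqref{eq:partial} and Fenchel's inequality give
\begin{align*}
\tfrac12\|X'-Y\|^2&\ge\E\big[\psi(M)+\tfrac12|Y|^2-u(Y)\,;\,Y\in\Omega\big]\\
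&\ge\int\psi\ed\mu_\theta-\tfrac12\psi(p_0)+\tfrac12\int\big(\tfrac12|y|^2-u\big)\ed\nu'
\end{align*}
for every competitor, with equality for the one just constructed. So $\rho_\theta$ is the projection for $(\mu_\theta,\nu)$. For $\theta=1/(4n)$ we have $W_2(\mu_0,\mu_\theta)\le h\le n^{-2}$. The atom of $\rho_\theta$ at $p_n$ is at distance at least $1$ from the support of $\rho_0$, so $W_2^2(\rho_0,\rho_\theta)\ge\tau/2\ge c/n$.

\smallskip
(2) We use a thin middle cell, in the spirit of the three-atom example for Brenier maps in \cite{OpenAI}. Let $Y\sim\nu$ be uniform on $[-1,1]^2$, let $0<r\le1/4$, and set
\[
\varphi_0(y)=(|y_1|-r)_+,\qquad\varphi_1(y)=\big(|y_1|-2r(1-|y_2|)\big)_+ .
\]
For $i=0,1$, cut the square into five convex cells: $\{\varphi_i=0\}$ and the intersections of $\{\varphi_i>0\}$ with the four quadrants. Let $\rho_i$ be the law of $X_i=Y+\nabla\varphi_i(Y)$, and let $\mu_i$ be the law of the conditional mean of $X_i$ given the cell of $Y$. Then $\mu_i\preceq\rho_i$ in convex order. For $v=(|\cdot|^2/2+\varphi_i)^*$, the function $\psi$ is the Moreau envelope of $\varphi_i$. It is convex and $2$-Lipschitz, and it is affine on the image of each cell, so $\int\psi\ed\mu_i=\int\psi\ed\rho_i$. By \eqref{eq:certificate}, $\rho_i$ is the projection for $(\mu_i,\nu)$.

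Both middle cells have mass $r$ and barycenter $0$. Corresponding outer cells have the same mass $(1-r)/4$ and differ by a set of mass $O(r)$, and the corresponding gradients differ by $2r$. Hence $W_2(\mu_0,\mu_1)\le Cr$. The outer cells are sent outside $T=\{|x_1|<1\}$. Fix a Lipschitz function $\chi$ equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. The function $\chi(x_1)(1-|x_2|)_+$ has integral $r/2$ under $\rho_0$ and $2r/3$ under $\rho_1$. By \eqref{eq:lower}, $W_2(\rho_0,\rho_1)\ge c\sqrt r$.

Next, obtain $\tilde\nu$ by multiplying the density of $\nu$ by $1+\cos2\pi y_2$ on $\{|y_1|<r\}$ and by $1-\cos2\pi y_2$ on $\{r<|y_1|<2r\}$. Horizontal transport inside $\{|y_1|<2r\}$ shows that $\enu^2\le32r^3$. The masses and barycenters of the cells of $\varphi_0$ are unchanged, so $\tilde\rho=(\mathrm{Id}+\nabla\varphi_0)_\#\tilde\nu$ is the projection for $(\mu_0,\tilde\nu)$. Using $\chi(x_1)\cos2\pi x_2$ in \eqref{eq:lower} gives $W_2(\rho_0,\tilde\rho)\ge c\sqrt r$.

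For the increasing convex order, translate $\mu_i$, $\rho_i$ and $\tilde\rho$ by $a=(2,2)$. This replaces $\psi$ by $\psi(x-a)+a\cdot x$ up to a constant. That function is increasing and convex, so \eqref{eq:certificate} still applies.

\smallskip
(3) Let $\nu$ be uniform on $\Omega=(0,1)\times(-1,1)$, and define
\[
w(y)=\frac{y_1}2\log\frac{y_1}{\cos y_2},\qquad u=\frac{|\cdot|^2}4+w,\qquad v(x)=\max_{y\in\overline\Omega}\big(x\cdot y-u(y)\big).
\]
We compute
\[
\nabla u=\frac12\begin{pmatrix}y_1+1+\log(y_1/\cos y_2)\\ y_2+y_1\tan y_2\end{pmatrix},\qquad D^2w=\frac12\begin{pmatrix}1/y_1&\tan y_2\\ \tan y_2&y_1/\cos^2y_2\end{pmatrix}.
\]
So $w$ is convex with $\det D^2w=1/4$, which gives $\mathrm{tr}\,(D^2u)^{-1}=2$. Since $u$ is $1/2$-strongly convex, $\nabla v$ is $2$-Lipschitz. On the open set $U=\nabla u(\Omega)$ we have $\Delta v=2$. Outside $U$, the map $\nabla v$ takes values in $\partial\Omega$, so $\det D^2v=0$ a.e.\ there by the area formula, and thus $\Delta v\le2$. Hence $\psi=|\cdot|^2/2-v$ is subharmonic on $\R^2$ and harmonic in $U$.

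Although $\psi$ is not Lipschitz, it may be used as a test function on $\mathcal P_2(\R^2)$. Indeed, let $\psi_n$ equal $\max(\psi,4n(|x|-n))$ on $B_{2n}$ and $4n(|x|-n)$ outside. For large $n$ this function is Lipschitz and subharmonic. Moreover $\psi_n\to\psi$ pointwise and $|\psi_n|\le C(1+|x|^2)$.

Let $\rho=(\nabla u)_\#\nu$, and note that $\int e^{|x|}\ed\rho<\infty$. We have $\partial_1u\to-\infty$ as $y_1\to0$, $\partial_1u\ge1$ for $y_1=1$, and $\pm\partial_2u\ge1/2$ for $y_2=\pm1$. So the maximizer defining $v(x)$ is interior when $x_1<1$ and $|x_2|<1/2$. For small $r$, the square $T=p+[-1/4,1/4]^2$ with $p=(\frac12\log r,0)$ therefore lies in $U$. For $x\in T$ and $y=\nabla v(x)$, the formulas above give $y_1\asymp r$ and $y_2=2x_2+O(r)$. The density of $\rho$ at $x$ is $1/(2\det D^2u(y))\asymp r$.

Fix $\zeta,\zeta_0\in C_c^\infty((-1/4,1/4)^2)$ with $\zeta\not\equiv0$, $|\zeta|\le\zeta_0$ and $\int\zeta\ed x_1=0$ for every $x_2$. Set
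\[
\mu=\rho-c_0r\,\Delta\zeta_0(\cdot-p),\qquad\tilde\rho=\rho+c_0r\,\Delta\zeta(\cdot-p),\qquad\tilde\nu=(\nabla v)_\#\tilde\rho .
\]
For a small $c_0>0$ independent of $r$, these are probability measures and $\mu,\tilde\rho\le2\rho$. Both $\rho-\mu$ and $\tilde\rho-\mu$ are Laplacians of nonnegative functions in $C_c^\infty(U)$. Hence $\rho$ and $\tilde\rho$ dominate $\mu$, and $\psi$ has the same integral under all three measures. By \eqref{eq:certificate}, they are projections for $(\mu,\nu)$ and $(\mu,\tilde\nu)$. They agree outside $T$ and have the same $x_2$-marginal on $T$. Coupling them along horizontal lines changes $\nabla v$ by $O(r)$ on a mass $O(r)$, so $\enu^2\le Cr^3$. Finally \eqref{eq:lower} with $f=\Delta\zeta(\cdot-p)$ gives $W_2(\rho,\tilde\rho)\ge c\sqrt r$.
\end{proof}

\begin{remark}
We do not know whether the exponent $1/2$ is optimal for the subharmonic order, or whether the logarithm in Theorem \ref{th:main}(2) is needed. We make no optimality claim about the exponents when $\alpha<1$.
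\end{remark}

\subsection{Optimality of the assumption}
By the next result, if $\nu$ is compactly supported and an estimate of the form \eqref{eq:main} holds for all step orders with some positive exponents, then $\nu$ satisfies \eqref{eq:H} for some $\alpha>0$.

\begin{proposition}\label{prop:necessary}
Let $\nu(B_R)=1$ and $0<t\le1$. There are a step order, a Dirac mass $\mu$, a translate $\tilde\nu$ of $\nu$ with $\enu=2t$, and projections $\rho,\tilde\rho$ for $(\mu,\nu)$ and $(\mu,\tilde\nu)$ such that
\[
W_2(\rho,\tilde\rho)\ge\omega_\nu(t)/2 .
\]
The steps and the measures $\mu,\rho,\tilde\rho$ are supported in a ball depending only on $d$ and $R$.
\end{proposition}

\begin{proof}
Let $Y\sim\nu$. Choose a smooth convex $1$-Lipschitz function $u$ and $z=te$, $|e|=1$, with $\E D_zu(Y)\ge t\,\omega_\nu(t)/2$. Let $X_\pm=\nabla u(Y\pm z)$. The Fenchel gaps of $u$ at $(Y,X_+)$ and $(Y,X_-)$ add up to $(X_+-X_-)\cdot z-D_zu(Y)\ge0$. Together with \eqref{eq:pointwise}, this shows that
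\[
m\coloneqq\E[(X_+-X_-)\cdot e]\ge\omega_\nu(t)/2,\qquad\E|X_+-X_-|\le d\,(m+\omega_\nu(t))\le3dm .
\]
For $a\in\R$ let $v(x)=\max_{y\in B_{R+1}}((x-ae)\cdot y-u(y))$, $\psi=|\cdot|^2/2-v$ and $\rho_\pm=\law(X_\pm+ae)$. Then $Y\pm z\in\partial v(X_\pm+ae)$. The difference $\int\psi\ed(\rho_+-\rho_-)$ equals $am$ plus a term independent of $a$, whose absolute value is at most $3d(R+2)m$. So for some $|a|\le3d(R+2)$ the two integrals $\int\psi\ed\rho_\pm$ have a common value $I$.

The measures $\rho_\pm$ are supported in $B_\ell$, with $\ell=1+3d(R+2)$. Choose $D=D(d,R)>3\ell$ so that $\psi\ge I_0\coloneqq\max_{B_\ell}\psi$ on $\{|x|\ge D-2\ell\}$. Let $\mu=\delta_{-De}$, and take as nontrivial steps the translates of $\rho_\pm$ by $De$. Then $\mu\preceq\rho_\pm$. The first nontrivial step of a walk from $\mu$ leads to a point with conditional law $\rho_+$ or $\rho_-$. Before that step, and after any further nontrivial one, the walk is in $\{|x|\ge D-2\ell\}$. So the Lipschitz function $\min(\psi,I_0)$ has mean at least $I$ at the end of every walk. By Lemma \ref{lem:walk}, $\int\psi\ed\rho'\ge I$ whenever $\mu\preceq\rho'$. By \eqref{eq:certificate}, $\rho_\pm$ are projections for $(\mu,\law(Y\pm z))$, and their means are at distance at least $m$. It remains to translate these measures and $\mu$ by $z$.
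\end{proof}

\end{document}
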